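# AN ACCELERATED LINEARIZATION DECOMPOSITION METHOD FOR UNRELIABLE SUBPROBLEM SOLVERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of a proximal point, with coefficient $\mu$, of a sum of two convex functions by means of linearized subproblems. One function is $M$-Lipschitz, and the proximal point lies within $M/\mu$ of the center. The subproblem solver always returns feasible points and their values, but it is accurate in only $S$ of the $N$ iterations. An adversary selects these iterations, and the method is not told which they are. If they are exact and $S\ge100\sqrt{N\ln N}$, a randomized method attains the error $O(M^2N/(\mu S^3))$ with high probability. Thus the accelerated rate $O(1/N^2)$ survives arbitrary errors in any fixed fraction, less than one, of the iterations. We prove a matching lower bound in $\ell^2$ for all randomized methods whose subproblems have proximal coefficients at most $\mu$. In this model, for every $S\ge2$ and every tolerance up to $M^2/\mu$ in the accurate iterations, we determine the optimal error within a factor $O(\ln^2S)$.

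AMS Mathematics Subject Classification: 90C25, 90C60, 49M27.

*Key words and phrases*: convex programming, decomposition method, proximal point, inexact subproblem, oracle complexity.

## 1. Introduction

A decomposition method passes the difficult parts of a problem to specialized solvers and coordinates their answers. Classical examples are the price decomposition of Dantzig and Wolfe [3], operator splitting [6], and the alternating linearization method of Kiwiel, Rosa and Ruszczyński [11]. The last of these treats the problem
$$\min_x F(x)=h(x)+f(x) \tag{1}$$
through the proximal problems
$$\min_x P(x)=h(x)+f(x)+\tfrac12\mu\|x-\bar x\|^2, \tag{2}$$
replacing $f$ and $h$ in turn by linear functions.

Solvers are seldom exact. Li, Pang and Xia [13] therefore considered alternating linearization with $\varepsilon_k$-optimal solutions of the subproblems, where $\varepsilon_k$ decreases geometrically. Their work raises the question of how much a decomposition method really needs from its solvers.

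The standard answers control all the errors. Convergence is proved under summability, see [16, 6], and rates are given in terms of weighted sums of the errors, see [17, 15]. For (2), exact solutions give the accelerated rate $O(1/N^2)$, see [2]. Devolder, Glineur and Nesterov [4, 5] determined how a uniform tolerance limits acceleration. Bundle methods admit unknown errors, with a final accuracy governed by a bound on them [10], and they can exploit uncontrolled information supplied alongside a controlled oracle [14]. Garber [8] gives upper and lower bounds for weak proximal oracles, which satisfy a weaker guarantee at every call.

However, $\varepsilon$-optimality is in general not observable, see [1, Section 2.2]. A solver that stalls or reaches a time limit returns a feasible point of unknown quality. In [13], one such answer can make the next linear model arbitrary. Repeating a subproblem and keeping the best answer protects against independent failures, but failures may come in long runs or depend on the subproblem.

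In this paper we assume only that **at least $S$ of the $N$ iterations have error at most $\delta$**. The other errors are arbitrary, and the method does not know where they occur. Let $f$ be $M$-Lipschitz, let the solution of (2) lie within $M/\mu$ of $\bar x$, let $2\le S\le N$, and put
$$\omega=\frac N{S^2}+\frac{\sqrt{\mu S\delta}}M. \tag{3}$$
When $\omega\ln S\le10^{-4}$, we construct a randomized method whose error in (2) is, with high probability, at most an absolute constant times
$$\frac{M^2\omega}{\mu S}=\frac{M^2}{\mu}\,\frac N{S^3}+M\sqrt{\frac\delta{\mu S}}. \tag{4}$$
We also prove that (4) is optimal in $\ell^2$ among all methods whose subproblems have proximal coefficients at most $\mu$. These include the subproblems of Algorithm I in [13]. Methods with larger coefficients are not covered by our lower bound.

For $S=N$, the order (4) is that of [4, 5]. The dependence on $S<N$ appears to be new. In particular, if a fraction $q$ of the iterations is exact, acceleration remains possible and the number of iterations grows by a factor of order $q^{-3/2}$, which exceeds the factor $q^{-1}$ suggested by counting exact answers. For (1) we obtain the complexity $O(q^{-3/2}MR/\epsilon)$ for small $\epsilon$, where $R$ bounds the distance to a solution. Its order in $\epsilon$ is that of the lower bounds for exact proximal oracles [19].

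Section 2 gives the model and a basic algorithm. The accelerated method is described in Section 3 and analyzed in Section 4. Section 5 contains the lower bound and a summary of the results. We make no attempt to optimize constants.

## 2. Linearization Decomposition with an Unreliable Solver

We work in a real Hilbert space. Let $p$ be the solution of (2) and $P_*=P(p)$. We assume throughout:

**(A)** $h$ is closed, proper and convex, $f$ is convex and $M$-Lipschitz, and $\|p-\bar x\|\le M/\mu$.

In each iteration a method chooses slopes $g_f,g_h$ and coefficients $\nu,\nu'\in(0,\mu]$, and poses
$$\begin{array}{ll}h\text{-subproblem}&\min_x\ h(x)+\langle g_f,x\rangle+\frac12\nu\|x-\bar x\|^2,\\[2pt] f\text{-subproblem}&\min_y\ f(y)+\langle g_h,y\rangle+\frac12\nu'\|y-\bar x\|^2.\end{array}$$
A change of center can be absorbed in the slopes. The *solver* returns points $z_h^k\in\operatorname{dom}h$ and $z_f^k$, with the values $h(z_h^k)$ and $f(z_f^k)$. The *error* $\varepsilon_k$ is the sum of their two optimality gaps. Iteration $k$ is *accurate* if $\varepsilon_k\le\delta$.

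The solver may know the problem, the method and the whole past, but not the method's future random choices. The method knows $M,\mu,\bar x,N,S,\delta$ and sees only the answers. Computations with the answers are not counted.

From now on $\bar x=0$. Our algorithms use $g_f=g^k$, $g_h=-g^k$ and $\nu=\nu'=\mu/2$.

**Notations**

| Symbol | Meaning |
|---|---|
| $D,\ L,\ \Lambda$ | $D=3M/2$, $\ L=4/\mu$, $\ \Lambda=LD^2=9M^2/\mu$ |
| $B$ | The closed ball of radius $D$ about $0$ |
| $\psi(z)$ | $h(x)+f(y)+\frac\mu4(\Vert x\Vert^2+\Vert y\Vert^2)$, for $z=(x,y)$ |
| $c_z(g)$ | $\psi(z)+\langle g,x-y\rangle$ |
| $\theta(g)$ | The dual function $\min_z c_z(g)$ |
| $c_k$ | $c_z$ for $z=z^k=(z_h^k,z_f^k)$, so that $\varepsilon_k=c_k(g^k)-\theta(g^k)$ |
| $m_k,\ U_k$ | $m_k=\min_{j\le k}c_j$ and $U_k=\max_B m_k$ |
| $V_k(\gamma),\ v_k(\gamma)$ | The maximum and the maximizer on $B$ of $m_k(g)-\gamma\Vert g\Vert^2/(4D^2)$ |

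Whatever the errors, $c_k\ge\theta$. Both $U_k$ and $V_k(\gamma)$ are nonincreasing in $k$, and
$$U_k-\gamma/4\le V_k(\gamma)\le U_k. \tag{5}$$
By the minimax theorem,
$$U_k=\min\Big\{\sum_{j\le k}\lambda_j\psi(z^j)+D\Big\|\sum_{j\le k}\lambda_j(z_h^j-z_f^j)\Big\|:\ \lambda\ge0,\ \sum_j\lambda_j=1\Big\}.$$
The output after $k$ iterations is $x^k=\sum_j\lambda_jz_h^j$, where $\lambda$ attains this minimum.

**Lemma 1.** *The following assertions hold.*

(a) $\theta\le P_*\le U_k$, *and* $P(x^k)-P_*\le4(U_k-P_*)$.

(b) *If $c_z(g)\le\theta(g)+\delta$, then for all $g'$*
$$\theta(g')\ge c_z(g')-L\|g'-g\|^2-2\delta.$$

(c) $\theta(0)\ge P_*-\Lambda$. *If iteration $k$ is accurate and $g^k\in B$, then* $U_k\le P_*+4\Lambda+2\delta$.

*Proof.* Since $c_{(p,p)}\equiv P_*$, we have $\theta\le P_*$. Choose $s\in\partial f(p)$ with $-s-\mu p\in\partial h(p)$, and put $g^*=s+\mu p/2\in B$. Then $(p,p)$ minimizes $c_z(g^*)$ in $z$. By strong convexity,
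$$c_{(x,y)}(g^*)\ge P_*+\tfrac\mu4\big(\|x-p\|^2+\|y-p\|^2\big). \tag{6}$$
Take $(x,y)=\sum_j\lambda_jz^j$. Then $c_{(x,y)}(g^*)\le\psi(x,y)+D\|x-y\|\le U_k$, so $U_k\ge P_*$. Moreover,
$$\begin{aligned}P(x)-\psi(x,y)&\le M\|x-y\|+\tfrac\mu2\langle x,x-y\rangle\\&\le D\|x-y\|+\tfrac\mu2\|x-p\|\,\|x-y\|\\&\le D\|x-y\|+\tfrac{3\mu}4\big(\|x-p\|^2+\|y-p\|^2\big).\end{aligned}$$
Together with (6), this gives $P(x)\le U_k+3(U_k-P_*)$ and proves (a).

Part (b) is the standard inexact oracle inequality, compare [4]. Let $\hat z$ minimize $c_z(g)$, let $z'$ be arbitrary, and write $d,\hat d,d'$ for the differences $x-y$ belonging to $z,\hat z,z'$. Strong convexity gives $c_{z'}(g)\ge\theta(g)+\|d'-\hat d\|^2/(2L)$. In particular $\|d-\hat d\|^2\le2L\delta$. With $t=\|g'-g\|$ we obtain
$$c_{z'}(g')-c_z(g')\ge-\delta+\frac{\|d'-\hat d\|^2}{2L}-t\|d'-\hat d\|-t\sqrt{2L\delta}\ge-Lt^2-2\delta.$$
Minimizing over $z'$ proves (b).

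For (c), apply (b) first to $(p,p)$ and $g^*$ with zero error, and then to $z^k$ and $g^k$. □

**Lemma 2.** *Let $V=V_{k-1}(\gamma)$, $v=v_{k-1}(\gamma)$, $A\ge0$ and $\alpha>0$. If*
$$c_k(g)\le V-A+\alpha L\|g-v\|^2\quad\text{for all }g\in B,$$
*then $V_k(\gamma)\le V-A/(1+4\alpha\Lambda/\gamma)$.*

*Proof.* Put $\tau=\gamma/(4D^2)$. On $B$, the function $m_k(g)-\tau\|g\|^2$ is at most $V-\tau\|g-v\|^2$, by $m_k\le m_{k-1}$ and strong concavity. It is also at most $V-A+\alpha L\|g-v\|^2$. Average these bounds with weights proportional to $\alpha L$ and $\tau$. □

Our first algorithm is the familiar regularized cutting plane method, see for instance [18].

**Algorithm I: basic algorithm.**

**Step 0:** `Initialization`. Choose $\eta>0$. Set $g^1=0$ and $k=1$.

**Step 1:** `Subproblems`. Pose both subproblems for $g^k$ and form $c_k$.

**Step 2:** `Update`. Set $g^{k+1}=v_k(\eta)$, increase $k$ and go to Step 1.

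**End of Algorithm I**

**Theorem 1.** *Let $S\ge2$ and $\eta=16\Lambda(\ln S)/S$. If at least $S$ of the first $N$ iterations of Algorithm I are accurate, then*
$$P(x^N)-P_*\le\frac{144M^2(1+\ln S)}{\mu S}+8\delta.$$

*Proof.* Let $A_k=(V_k(\eta)-P_*-2\delta)_+$. This sequence is nonincreasing, and it is at most $4\Lambda$ after the first accurate iteration. At each later accurate iteration, Lemma 1 gives $c_k(g)\le P_*+2\delta+L\|g-g^k\|^2$. Hence $A_k\le A_{k-1}/(1+t)$ by Lemma 2, where $t=\eta/(4\Lambda)\le2$.

Since $\ln(1+t)\ge t/2$ and $S-1\ge S/2$, we get $A_N\le4\Lambda/S$. By (5), $U_N-P_*\le\eta/4+2\delta+4\Lambda/S$. Now apply Lemma 1(a). □

## 3. The Accelerated Decomposition Method

Accelerated level methods [12] choose the next slope between the maximizer of the model and a point $u$ at which $\theta$ is known to be large. Here no answer certifies a lower bound on $\theta(u)$. We therefore keep a stack of pairs $(u,\ell)$, each expressing a conjecture $\theta(u)\ge\ell$. We call a pair *valid* if its conjecture is true. An answer with $c_k(u)<\ell$ disproves the conjecture, whether or not that answer is accurate.

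Backtracking from refuted conjectures is a known device in computation with noisy answers, see [7]. We combine it with two further rules. Conjectures are adopted only rarely and at random, and the model $m_k$ is kept when they are withdrawn.

**Algorithm II: accelerated algorithm.**

**Step 0:** `Initialization`. Choose $\eta\in(0,\Lambda]$ and $\alpha_0,\sigma\in(0,1]$. Pose the subproblems for $g^1=0$. Start with an empty stack and set $k=2$.

**Step 1:** `Choosing the scale`. Let $(u,\bar\ell)$ be the top pair of the stack, or $(0,U_{k-1}-6\Lambda)$ if the stack is empty. Put $\ell=\min\{\bar\ell,U_{k-1}-\eta\}$. Find the integer $i\ge0$ for which $\gamma=2^i\eta$ satisfies
$$\gamma\le U_{k-1}-\ell<2\gamma, \tag{7}$$
and put $\alpha=\alpha_i:=\min\{1,2^{i/3}\alpha_0\}$.

**Step 2:** `Subproblems`. Put $v=v_{k-1}(\gamma)$ and $g^k=(1-\alpha)u+\alpha v$. Pose both subproblems for $g^k$ and form $c_k$.

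**Step 3:** `Test`. Compute
$$b=\max_{g\in B}\{c_k(g)-L\|g-g^k\|^2\}.$$
The maximizer $u^+$ is the projection of $g^k+(z_h^k-z_f^k)/(2L)$ onto $B$. Toss an independent coin with probability $\sigma$ of heads.

- If $b\ge\ell+\alpha\gamma/2$ (*trial step*), then on heads put $(u^+,\ell+\alpha\gamma/4)$ on the stack.
- If $b<\ell+\alpha\gamma/2$ and $c_k(u)<\ell$ (*retraction step*), remove the top pair, if there is one.
- Otherwise (*descent step*), leave the stack unchanged.

**Step 4:** `Loop`. Increase $k$ and go to Step 1.

**End of Algorithm II**

**Remark.** Put $\kappa=\Lambda/\eta$. Apart from logarithmic terms, the next section shows that before the accuracy $\eta$ is reached, the solver can spend about $1/(\sigma\alpha_0)$ accurate iterations on trial steps, $\sigma N$ on retraction steps, and $\alpha_0\kappa$ on descent steps. The product of these three numbers is $N\kappa$. Making each of them comparable to $S$ produces the cube in (4).

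## 4. Convergence analysis

Write $\kappa=\Lambda/\eta\ge1$ and $J=\log_2(12\kappa)$. In Lemmas 3–5 we assume
$$\delta\le\alpha_0\eta/8. \tag{8}$$
Then $2\delta\le\alpha\gamma/4$ in every iteration. All the points $u,v,g^k$ lie in $B$. The three lemmas hold for every outcome of the coins.

**Lemma 3.** *Algorithm II has the following properties.*

(a) *At most $J$ values of the index $i$ occur.*

(b) *A valid pair is never removed.*

(c) *In an accurate iteration, $b\le P_*+\alpha\gamma/4$. If the iteration is a trial step, the pair $(u^+,\ell+\alpha\gamma/4)$ is valid.*

(d) *After the first accurate iteration, $U_k\le P_*+5\Lambda$, and every retraction step removes a pair.*

*Proof.* A pair added at iteration $k$ has second component greater than the current $\ell$. Since $U_k$ is nonincreasing, induction gives $\ell\ge U_{k-1}-6\Lambda$ in every iteration. Hence $\gamma\le6\Lambda$, which proves (a).

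If the top pair is valid, then $c_k(u)\ge\theta(u)\ge\bar\ell\ge\ell$. This proves (b).

In an accurate iteration Lemma 1 gives $P_*\ge\theta(u^+)\ge b-2\delta$, and (c) follows.

The bound in (d) comes from Lemma 1(c). It implies $\theta(0)\ge U_k-6\Lambda$, so the pair used for an empty stack is valid and cannot cause a retraction step. □

**Lemma 4.** *If $U_N\ge P_*+\eta$, then at most $8J+40/\alpha_0$ of the accurate trial steps up to iteration $N$ have heads.*

*Proof.* Associate with each such step the interval $(\ell,\ell+\alpha\gamma/4]$. By Lemma 3, its right endpoint $\ell'$ belongs to a valid pair, which stays on the stack. In particular $\ell'\le P_*\le U_N-\eta$.

By induction, all later values of $\ell$ up to iteration $N$, and the second components of all pairs placed above this pair, are at least $\ell'$. The intervals are therefore disjoint.

By (7), those with index $i$ lie in $(P_*-2\gamma,P_*]$. They have length $\alpha_i\gamma/4$, so there are at most $8/\alpha_i$ of them. Finally,
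$$\sum_i\frac8{\alpha_i}\le8J+\frac8{\alpha_0}\sum_{i\ge0}2^{-i/3}\le8J+\frac{40}{\alpha_0}.\qquad\square$$

False conjectures may lead the algorithm to a scale $\gamma$ far below the true gap. The next proof shows that an accurate descent step then makes correspondingly more progress.

**Lemma 5.** *After the first accurate iteration, the number of accurate descent steps is at most*
$$8J^2+40J\alpha_0^2\kappa+190\alpha_0\kappa-1.$$

*Proof.* Consider such a step and put $V=V_{k-1}(\gamma)$. For $g\in B$, use the point $(1-\alpha)u+\alpha g$ in the definition of $b$. Since $c_k$ is affine and $c_k(u)\ge\ell$,
$$c_k(g)\le\ell+\frac{b-\ell}\alpha+\alpha L\|g-v\|^2.$$
The inequalities $b<\ell+\alpha\gamma/2$ and $b\le P_*+\alpha\gamma/4$ give
$$\frac{b-\ell}\alpha\le\frac\gamma2-\frac{(\ell-P_*)_+}\alpha.$$
Also $\ell+\gamma/2\le V-\gamma/4$, by (5) and (7). Lemma 2 now yields
$$V_k(\gamma)\le V-\frac{\gamma/4+(\ell-P_*)_+/\alpha}{1+4\alpha\kappa_i},\qquad\kappa_i=2^{-i}\kappa. \tag{9}$$

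Fix $i$, and follow the quantity $E=V_{k-1}(2^i\eta)-P_*$. It is nonincreasing along the whole run. After the first accurate iteration it lies in $[-\gamma/4,5\Lambda]$.

If $E\ge4\gamma$, then (5) and (7) give $\ell-P_*\ge E-2\gamma\ge E/2$. By (9), the step reduces $E$ by at least $E/(2+8\alpha_i^2\kappa_i)$. Since $\ln(5\kappa/4)\le J$, there are at most $1+(2+8\alpha_i^2\kappa_i)J$ such steps.

If $E<4\gamma$, the step reduces $E$ by at least $\gamma/(4+16\alpha_i\kappa_i)$. There are at most $17(1+4\alpha_i\kappa_i)$ such steps.

We have $\alpha_i^2\kappa_i\le2^{-i/3}\alpha_0^2\kappa$ and $\alpha_i\kappa_i\le2^{-2i/3}\alpha_0\kappa$. Summation over $i$ gives at most
$$18J+2J^2+40J\alpha_0^2\kappa+190\alpha_0\kappa$$
steps. The assertion follows because $J\ge\log_212$. □

**Theorem 2.** *Assume* (A). *Let $2\le S\le N$ and $\omega\ln S\le10^{-4}$, with $\omega$ given by* (3). *Run Algorithm II with*
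$$\alpha_0=2000\,\omega,\qquad\eta=\frac{2000\,\alpha_0\Lambda}S,\qquad\sigma=\frac S{8N}.$$
*Put $C_1=1.44\cdot10^8$. For every solver, the probability that at least $S$ of the first $N$ iterations are accurate and yet*
$$P(x^N)-P_*>C_1\left(\frac{M^2N}{\mu S^3}+M\sqrt{\frac\delta{\mu S}}\right)$$
*is at most $2\exp(-S^2/(128N))$.*

*Proof.* Since $\omega\ge1/S$, the hypothesis implies $S\ge10^5$. It also gives
$$\alpha_0\le1,\qquad\eta\le\Lambda,\qquad J\le3\ln S,\qquad\alpha_0J\le1.$$
Condition (8) holds because $\delta\le\omega^2\Lambda/(9S)$. The bound of Lemma 4 is at most $48/\alpha_0\le S^2/(32N)$. The bound of Lemma 5 is at most
$$72\ln^2S+230\alpha_0\kappa-1=72\ln^2S+0.115\,S-1\le S/4-1.$$

The error bound in the theorem equals $4\eta$. On the event in question we therefore have $U_N>P_*+\eta$, by Lemma 1(a).

By Chernoff's inequality, the total number of heads is at most $S/4$, except with probability $e^{-S/24}$. When this bound holds, Lemma 3(d) shows that at most $S/4$ retraction steps follow the first accurate iteration. That iteration and the later accurate descent steps together number at most $S/4$. Hence there are at least $n=\lceil S/2\rceil$ accurate trial steps. By Lemma 4, at most $S^2/(32N)\le n\sigma/2$ of the first $n$ have heads.

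Whether an iteration is an accurate trial step is settled before its coin is tossed. The coins of successive accurate trial steps, continued by fresh coins if these steps run out, are thus independent with probability $\sigma$ of heads. By Chernoff's inequality, at most $n\sigma/2$ of the first $n$ are heads with probability at most
$$e^{-n\sigma/8}\le e^{-S^2/(128N)}.$$
Adding the two probabilities and using $S\le N$ completes the proof. □

**Corollary 1.** *Let $h$ be closed, proper and convex, let $f$ be convex and $M$-Lipschitz, and let* (1) *have a solution within $R$ of $\bar x$. There is an absolute constant $C$ with the following property. Fix $q\in(0,1]$, let $\epsilon/(MR)$ be sufficiently small in terms of $q$, and run the method of Theorem 2 with*
$$\mu=\frac\epsilon{R^2},\qquad\delta=\frac{\epsilon^2}{MR},\qquad N=\left\lceil\frac{CMR}{q^{3/2}\epsilon}\right\rceil,\qquad S=\lceil qN\rceil.$$
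*If the solver always makes at least $qN$ iterations accurate, then $F(x^N)\le\min F+\epsilon$ with probability at least $1-2e^{-q^2N/128}$.*

*Proof.* Comparing $p$ with a solution of (1) gives $\|p-\bar x\|\le R\le M/\mu$ and $P_*\le\min F+\epsilon/2$. Put $T=MR/\epsilon$. For fixed $q$ we have $\omega=O(1/T)$ and $S=O(T)$, so Theorem 2 applies when $T$ is large. Its error bound is
$$C_1\epsilon\big(NT^2/S^3+\sqrt{T/S}\big)\le C_1\epsilon\,(C^{-2}+C^{-1/2}).$$
This is at most $\epsilon/2$ for a suitable absolute constant $C$. □

## 5. Optimality of the method

Piecewise affine functions with hidden orthogonal directions are a standard source of lower bounds, see [9]. We arrange the pieces in chains of random length. A slope that makes all known pieces unattractive can be answered exactly by disclosing one further piece. Any other slope receives an answer built from the known pieces, and that answer is exact whenever the current chain happens to have ended.

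Let the space be $\ell^2$, let $\bar x=0$, and let $f(x)=M\|Qx\|$, where $Q$ is the projection onto the odd coordinates. The method may know $f$, and all $f$-subproblems are solved exactly. A *query* is the slope $g$ of an $h$-subproblem.

Let $e_1,\dots,e_K$ be distinct odd coordinate vectors and let $e_*$ be an even one. Given $s,\Delta>0$ and bits $\xi_1=1,\xi_2,\dots,\xi_K$, put
$$a_j=se_j-\tfrac12(1-\xi_j)se_{j-1},\qquad a_*=\Delta e_*,$$
with $e_0=0$. These vectors are linearly independent. Let $h$ be affine on their convex hull, with values $\beta_j$ and $\beta_*$ at the vertices, and $+\infty$ elsewhere. Assumption (A) holds if $\max\{2s,\Delta\}\le M/\mu$, or more generally if every vertex has norm at most $M/\mu$.

The *$j$-answer* to a subproblem is its minimizer on $\operatorname{conv}\{a_1,\dots,a_j\}$. This point and its $h$-value depend only on the first $j$ vertices and their values. Write $\rho_l(g)=\beta_l+\langle g,a_l\rangle$, and regard the index $*$ as $K+1$.

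**Lemma 6.** (a) *If $\rho_l(g)\ge\min_{i\le j}\rho_i(g)+3\mu s^2$ for all $l>j$, then the $j$-answer is exact.*

(b) *If $\beta_*+\mu\Delta^2\le\beta_j+Ms/(2\sqrt K)$ for all $j\le K$, then $p=a_*$.*

*Proof.* In barycentric coordinates, the partial derivatives of the subproblem objective at the $j$-answer $z$ are $\rho_l(g)+\nu\langle z,a_l\rangle$. The last term has modulus at most $5\mu s^2/4$. Under the hypothesis of (a), the smallest derivative is therefore attained at an index $i\le j$. Thus optimality on the face implies optimality on the simplex.

For (b), put $g_0=(M/\sqrt K)\sum_{j\le K}e_j$. The function $h(x)+\langle g_0,x\rangle+\frac\mu2\|x\|^2$ minorizes $P$ and agrees with it at $a_*$. At this point its partial derivative of index $*$ is $\beta_*+\mu\Delta^2$, and that of index $j$ is at least $\beta_j+Ms/(2\sqrt K)$. So $a_*$ minimizes both functions. □

The solver will follow a *script* consisting of phases $1,\dots,K$ and a final phase $K+1$, which may be empty. In phase $j\le K$ it gives $(j-1)$-answers, except that the last answer may be a $j$-answer. The end of phase $j$ is decided without reference to vertices of index $j$ or higher. In the final phase it gives $K$-answers. The bits may be random, independently of the method.

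**Lemma 7.** *Fix a randomized method, a script and $\tau>0$. The vectors $e_1,\dots,e_K,e_*$ can be chosen so that the following event $\mathcal E$ has probability at least $7/8$ in the scripted run: every query $g$ of phase $j$ satisfies $|\langle g,e_l\rangle|\le\tau$ for all $l\ge j$, and the output $\hat x$ satisfies $|\langle\hat x,e_*\rangle|\le\tau$.*

*Proof.* Suppose $e_1,\dots,e_{l-1}$ have been chosen. The joint law of the queries in phases $1,\dots,l$, together with the output if $l=K+1$, does not depend on the remaining choices. These are at most $N+1$ random elements of $\ell^2$, so their coordinates tend to zero almost surely. Choose $e_l$ far enough out that their $e_l$-coordinates are all at most $\tau$ in modulus, except with probability $1/(8(K+1))$. A union bound finishes the proof. □

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $1\le S\le N$ and $0\le\delta\le M^2/\mu$. Consider any randomized method in $\ell^2$ that makes $N$ iterations with coefficients in $(0,\mu]$ and outputs an arbitrary point $\hat x$. There are a problem satisfying* (A) *and a solver that always makes at least $S$ iterations accurate such that, with probability at least $1/2$,*
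$$P(\hat x)-P_*\ge\frac\mu2\|\hat x-p\|^2\ge c\left(\frac{M^2}\mu\min\Big\{\frac N{S^3},\frac1S\Big\}+M\sqrt{\frac\delta{\mu S}}+\delta\right).$$

*Proof.* The first inequality is strong convexity. For the second, we give one construction for the first term and one for the other two, and use whichever gives the larger bound.

It suffices to study scripted runs. Indeed, let the solver follow the script unless this would produce an $(N-S+1)$-st inaccurate answer, and let it answer exactly from then on. This solver always makes $S$ iterations accurate. It agrees with the script whenever the scripted run has $S$ accurate iterations.

*First construction.* Put
$$K=\min\{N,10S\},\qquad r=\min\{S,\lfloor N/K\rfloor\},$$
$$s=\frac{Mr}{1152\,\mu K^{3/2}},\qquad W=9\mu s^2,\qquad\mu\Delta^2=\frac{Ms}{4\sqrt K}.$$
All vertices have norm at most $M/\mu$. Let $\xi_2,\dots,\xi_K$ be independent and equal to $1$ with probability $1/r$. With $n_j=\xi_1+\dots+\xi_j$, set
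$$\beta_j=(4n_j-\xi_j)W,\qquad\beta_*=(4n_K+3)W.$$
Thus $\xi_j=1$ starts a new chain.

Call a query $g$ of phase $j\le K$ *deep* if
$$\rho_i(g)\ge(4n_{j-1}+2)W\quad\text{for all }i<j, \tag{10}$$
and *shallow* otherwise. The query of phase 1 is deep. A deep query receives the $j$-answer and ends the phase. A shallow query receives the $(j-1)$-answer, and the $r$-th shallow query also ends the phase. All $K$ phases are completed, since $Kr\le N$.

Apply Lemma 7 with $\tau=\min\{W/(6s),\,W/(3\Delta),\,\Delta/2\}$. For a query of phase $j$, let $\tilde\rho_l$ be the value of $\rho_l$ after its coordinates along $e_j,\dots,e_K,e_*$ are set to zero. On $\mathcal E$ we have $|\rho_l-\tilde\rho_l|\le W/3$. A margin $W$ among the $\tilde\rho_l$ is therefore enough for Lemma 6(a). We obtain two facts on $\mathcal E$.

*Every deep query is answered exactly.* If $\xi_j=1$, then $\tilde\rho_j=(4n_j-1)W$. If $\xi_j=0$, then (10), applied to the indices $i<j$ of the current chain, gives
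$$s\langle g,e_i\rangle\ge2W+\tfrac12(1-\xi_i)s\langle g,e_{i-1}\rangle.$$
Induction from the start of the chain yields $s\langle g,e_{j-1}\rangle\ge2W$. Hence $\tilde\rho_j\le(4n_j-1)W$ in this case too. For $l>j$ we have $\tilde\rho_l=\beta_l\ge4n_jW$, which gives the required margin.

*If $\xi_j=1$, every shallow query of phase $j$ is answered exactly.* Some $i<j$ has $\tilde\rho_i=\rho_i<(4n_{j-1}+2)W$, whereas $\tilde\rho_l=\beta_l\ge(4n_{j-1}+3)W$ for all $l\ge j$.

Let $X_j=1$ if phase $j$ ends with a deep query, and $X_j=r\xi_j$ otherwise. On $\mathcal E$, at least $\sum_jX_j$ iterations are exact. The way phase $j$ ends is determined by the method's random choices and by $\xi_1,\dots,\xi_{j-1}$. So the variables $X_j-1$ are martingale differences with variances at most $r-1$.

If $r=1$, then $\sum_jX_j=K\ge S$. If $r>1$, then $K=10S$, and Chebyshev's inequality gives
$$\Pr\Big(\sum_jX_j<S\Big)\le\frac{Kr}{(9S)^2}\le\frac{10}{81}<\frac18.$$

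The mean of $n_K$ is at most $2K/r$. Hence $n_K\le8K/r$ with probability at least $3/4$. In that case
$$\beta_*-\beta_j\le4n_KW\le\frac{288\mu s^2K}r=\frac{Ms}{4\sqrt K},$$
and $p=a_*$ by Lemma 6(b).

With probability at least $1/2$, therefore, $\mathcal E$ holds, $S$ iterations are exact, and $p=a_*$. Then
$$\frac\mu2\|\hat x-p\|^2\ge\frac{\mu\Delta^2}8=\frac{M^2r}{36864\,\mu K^2}.$$
Since $K\le10S$ and $r\ge\min\{S,N/(20S)\}$, this is the first term of the theorem up to an absolute constant. Averaging over the bits yields one fixed problem for which the probability is at least $1/2$.

*Second construction.* Let $\delta>0$. Take $K=S$, all $\xi_j=1$, all $\beta_j=0$, and
$$\beta_*=-\frac\delta4,\qquad s=\sqrt{\frac\delta{2\mu}},\qquad\mu\Delta^2=\frac\delta4+\frac{Ms}{2\sqrt S}.$$
All vertices have norm at most $M/\mu$, and $p=a_*$ by Lemma 6(b). Phase $j\le K$ consists of one iteration, with the $j$-answer. Apply Lemma 7 with $\tau=\min\{\delta/(4s),\,\delta/(4\Delta),\,\Delta/2\}$.

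On $\mathcal E$, the number $\rho=\min_{i\le j}\rho_i(g)$ is at most $\delta/4$, and $\rho_l(g)\ge-\delta/2$ for $l>j$. The optimal value of the subproblem is thus at least $\rho-3\delta/4$. The $j$-answer has objective value at most $\rho+\mu s^2/2=\rho+\delta/4$. So the first $S$ iterations are accurate. Again $\frac\mu2\|\hat x-p\|^2\ge\mu\Delta^2/8$, which gives the other two terms. □

We collect the results. Let $E(N,S,\delta)$ be the infimum of the errors in (2) that a method of Section 2 can guarantee in $\ell^2$ with probability at least $3/4$, for every problem satisfying (A) and every solver that always makes at least $S$ of the $N$ iterations accurate.

**Theorem 4.** *Let $2\le S\le N$ and $0\le\delta\le M^2/\mu$. With absolute constants, the following assertions hold.*

(1) *If $\omega\ln S\le10^{-4}$, then*
$$E(N,S,\delta)=\Theta\left(\frac{M^2N}{\mu S^3}+M\sqrt{\frac\delta{\mu S}}\right),$$
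*and Algorithm II attains this order.*

(2) *Otherwise, Algorithm I attains $E(N,S,\delta)$ within a factor $O(\ln^2S)$.*

*Proof.* Assertion (1) follows from Theorems 2 and 3, since its hypothesis makes the failure probability in Theorem 2 smaller than $1/4$. In case (2), Theorem 3 bounds $E(N,S,\delta)$ below by a constant multiple of $M^2/(\mu S\ln S)+\delta$. Compare this with Theorem 1. □
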